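\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Res}{Res}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Output Feedback Synthesis Against Spillover:\\ Negative Imaginary Uncertainty with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when one linear output feedback controller can stabilize a plant together with every collocated flexible structure whose natural frequencies are at least $\omega_0$ and whose static gain is at most $\Gamma$. We consider plants with square channels, uniform relative degree, an invertible feedthrough from the structure to the measurement, and no zero at $j\omega_0$. Our conditions are sufficient for all such plants, and necessary when the plant is scalar or reciprocal. They are convex when the structure has arbitrary damping. When it is undamped, they are a finite set of linear matrix inequalities formed from two Schur decompositions. As an example, we find the exact limit on $\Gamma$ in closed form for undamped structures, a scalar plant with one unstable pole, and a stable minimum phase actuator of any positive relative degree.
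\end{abstract}

\section{Introduction}

Negative imaginary (NI) systems theory grew out of the control of flexible structures with collocated force actuators and position sensors \cite{LP08,PL10}. A controller designed for a few modes of such a structure may destabilize the modes that were left out. This is known as spillover \cite{Balas}, and actuator dynamics make it worse \cite{GC}. The omitted modes form an NI system, however many there are and however lightly they are damped. Spillover is therefore prevented by making the nominal closed loop strictly negative imaginary (SNI) with a small enough dc gain.

The NI output feedback control problem asks for a controller that makes the closed loop NI. Sufficient conditions were given in \cite{XLP,SL}. Dannatt and Petersen \cite{DP} gave a sufficient condition in terms of two algebraic Riccati equations and a spectral radius, with a converse for minimal SNI closed loops. Khong, Zhao and Lanzon \cite{KZL} later showed that the closed loop has to be NI if it is to tolerate all SNI uncertainty of bounded static gain. That uncertainty class, however, has resonances at arbitrarily low frequencies, whereas the modes omitted from a model lie above a known frequency $\omega_0$. Many plants admit no NI closed loop at all, and NI synthesis does not tell us whether spillover can be avoided for them.

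Other methods do use more information about the omitted modes. Designs based on gain bounds \cite{BCS,SF} need those modes to be damped. Band-limited versions of the NI property and their use in stability tests are studied in \cite{XPL,PaL,KPR}. For rank one uncertainty, Rantzer and Megretski \cite{RM} found a convex but infinite dimensional parameterization of the robustly stabilizing controllers; see also \cite{GR}. As far as we know, no finite necessary and sufficient test has been given for the existence of a controller that tolerates all modes above $\omega_0$.

Here we give such a test for undamped modes, and an exact convex condition for modes with arbitrary damping. We take the plants of \cite{DP} with square multivariable channels, allow any uniform relative degree, drop the sign assumption on $C_1B_1$, and exclude a zero at $j\omega_0$. From two Schur decompositions we form a rational matrix function $\Lambda(\nu)$. Apart from a pointwise condition at imaginary zeros of the plant, the undamped problem is solvable if some convex combination of the matrices $\Lambda(\nu)$, $0\le\nu\le\omega_0$, is positive definite. For scalar and reciprocal plants this is also necessary. NI synthesis corresponds to the single point $\nu=0$. The test is a linear matrix inequality (LMI), and when the plant has no imaginary zeros it yields a controller whose order is bounded in terms of the plant dimensions alone.

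Treating a multiplier and its product with the closed loop as independent unknowns is the idea of \cite{RM}. The interpolation theory we use is classical \cite{BGR}, although we prove the form that we need. The test is finite because, for this uncertainty, the multipliers are exactly the Cauchy transforms of symmetric measures on $[-\omega_0,\omega_0]$, and only finitely many moments of the measure matter.

All proofs are collected in the appendix.

\section{Notation}

The open right half plane is $\Cp$. For a square matrix $X$, $\He X=(X+X^*)/2$ and $\im X=(X-X^*)/(2j)$. Its numerical range is the compact convex set $\{v^*Xv:|v|=1\}$. We write $G^\sim(s)=G(-s)^T$, and $\RH$ is the set of proper, stable, real rational matrices. If $G$ has finitely many poles in $\Cp$, then $[G]_+$ is the sum of its principal parts at those poles and $\Res G$ is the sum of its residues there. The coefficient of $1/s$ in the Laurent expansion of $G$ at infinity is $\langle G\rangle$.

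\section{Preliminaries}

This section recalls the definitions and classical results on which the proofs rest.

\begin{definition}[Negative Imaginary and Positive Real]
A square $G\in\RH$ is NI if $\im G(j\omega)\le0$ for all $\omega>0$, and SNI if the inequality is strict \cite{LP08}. A square matrix function, rational or not, is positive real (PR) if it is analytic in $\Cp$, real for $s>0$, and $\He G(s)\ge0$ in $\Cp$.
\end{definition}

\begin{lemma}[Herglotz Representation \cite{GT}]\label{lem:herglotz}
Let $G$ be PR with $G(s)=sJ+O(1/s)$ as $s\to+\infty$. Then
\[
G(s)=sJ+\int_{\mathbb R}\frac{d\sigma(\omega)}{s-j\omega}
\]
for a unique finite positive semidefinite matrix measure $\sigma$. On any interval of the axis across which $G$ is analytic, $d\sigma=\pi^{-1}\He G(j\omega)\,d\omega$.
\end{lemma}

\begin{lemma}[Moments on an Interval \cite{KN}]\label{lem:moments}
Real numbers $\eta_0,\dots,\eta_{2\ell+1}$ are the power moments of a nonnegative measure on $[0,\omega_0^2]$ if and only if
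\begin{equation}\label{eq:hankel}
0\le[\eta_{a+b+1}]_{a,b=0}^{\ell}\le\omega_0^2\,[\eta_{a+b}]_{a,b=0}^{\ell}.
\end{equation}
\end{lemma}

\begin{lemma}[Boundary Behaviour \cite{Garnett}]\label{lem:boundary}
A bounded harmonic function in $\Cp$ is the Poisson integral of its boundary values. An analytic function whose imaginary part is the Poisson integral of a bounded Lipschitz function extends continuously to the imaginary axis. A function that is analytic in $\Cp$, real for $s>0$, and continuous on the closed half plane including infinity is a uniform limit of functions in $\RH$.
\end{lemma}

\section{Stability against residual modes}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,\qquad y=C_2x+D_{21}w,
\end{equation}
with $x\in\mathbb R^n$ and $w,u,z,y\in\mathbb R^m$. A \emph{controller} is a real, proper, finite dimensional, linear time-invariant system from $y$ to $u$. A loop is \emph{stable} if its state matrix is Hurwitz. Let $\cT$ be the set of closed-loop transfer functions from $w$ to $z$ produced by controllers that stabilize (\ref{eq:plant}). Fix $\omega_0>0$ and a real symmetric $m\times m$ matrix $\Gamma>0$.

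\begin{definition}[Residual Structure]
A residual structure is a real system
\begin{equation}\label{eq:structure}
\ddot\xi+D\dot\xi+K\xi=B_\Delta z,\qquad w=B_\Delta^T\xi
\end{equation}
of any finite dimension, with $(K,B_\Delta)$ controllable and
\[
K=K^T\ge\omega_0^2I,\qquad D=D^T\ge0,\qquad B_\Delta^TK^{-1}B_\Delta\le\Gamma .
\]
It is undamped if $D=0$, and it has one mode if $\xi$ is scalar.
\end{definition}

\begin{definition}[Spillover Problems]
A controller solves the \emph{undamped problem} if it stabilizes (\ref{eq:plant}) and also the interconnection of (\ref{eq:plant}) with every undamped residual structure. It solves the \emph{damped problem} if the same holds for every residual structure.
\end{definition}

\begin{definition}[Reciprocal Plant]
The plant is reciprocal if $T\in\cT$ implies $T^T\in\cT$.
\end{definition}

Every plant with $m=1$ is reciprocal. So is the usual model of a truncated structure,
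\begin{equation}\label{eq:additive}
y=P(s)z+w,\qquad z=\alpha(s)u,
\end{equation}
where $P=P^T$ is strictly proper and $\alpha$ is a stable, strictly proper, scalar actuator. Indeed, transposing the controller preserves stability and transposes $T$.

We treat the two problems together. Put
\[
Z(s)=\Gamma^{-1}+s^2J,\qquad J=\omega_0^{-2}\Gamma^{-1}.
\]
For $\omega>\omega_0$ let $\cK(\omega)\subset\mathbb C$ be the closed upper half plane. For $0\le\omega\le\omega_0$ let $\cK(\omega)$ be $[0,\infty)$ in the undamped problem and the closed first quadrant in the damped problem. The relevant condition on a closed loop $T$ is
\begin{equation}\label{eq:S}
v^*\big(Z(j\omega)-T(j\omega)\big)v\notin-\cK(\omega)\quad\text{for all }\omega\ge0\text{ and }0\ne v\in\mathbb C^m .
\end{equation}
Above $\omega_0$ this is the SNI inequality $\im T(j\omega)<0$.

\begin{lemma}[Spillover Stability Lemma]\label{lem:stability}
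Consider either problem, and let a controller stabilize (\ref{eq:plant}) with closed loop $T$.
\begin{enumerate}[1)]
\item If $T$ satisfies (\ref{eq:S}), the controller solves the problem. In the undamped problem there is also a $\beta>0$ such that it stabilizes the loop with every residual structure having $D\le\beta K$.
\item If the controller stabilizes the loop with every one-mode structure allowed in the problem, then $(T+T^T)/2$ satisfies (\ref{eq:S}).
\end{enumerate}
\end{lemma}

Let $\Theta=[-\pi/2,\pi/2]$ in the undamped problem and $\Theta=[-\pi/2,0]$ in the damped problem. The dual cone $\cK^\circ(\omega)=\{c:\re(c\zeta)\ge0\text{ for all }\zeta\in\cK(\omega)\}$ equals $-j[0,\infty)$ for $\omega>\omega_0$. For $\omega\le\omega_0$ it consists of zero and the numbers with argument in $\Theta$. Separating the numerical range from $-\cK(\omega)$ shows that (\ref{eq:S}) holds at $\omega$ if and only if
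\begin{equation}\label{eq:mult}
\He\big[c\,\big(Z(j\omega)-T(j\omega)\big)\big]>0\quad\text{for some }c\in\cK^\circ(\omega).
\end{equation}

\section{Dynamic output feedback against spillover}

We make the following assumptions on (\ref{eq:plant}):
\begin{enumerate}[{A}1.]
\item $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable;
\item for some $\rho\ge1$, $C_1A^i[B_1\ \ B_2]=0$ for $0\le i\le\rho-2$, and $R=C_1A^{\rho-1}B_2$ is non-singular;
\item $D_{21}$ is non-singular;
\item $j\omega_0$ is not an invariant zero of $(A,B_2,C_1,0)$ or of $(A,B_1,C_2,D_{21})$.
\end{enumerate}
For $\rho=1$, A1--A3 are the first three assumptions of \cite{DP}. In (\ref{eq:additive}), $\rho$ is the relative degree of the actuator.

Choose $F$ and $L$ so that $A_F=A+B_2F$ and $A_L=A+LC_2$ are Hurwitz. Let $T_1$ be the closed loop of the corresponding observer-based controller, and put
\[
T_2=C_1(sI-A_F)^{-1}B_2,\qquad T_3=D_{21}+C_2(sI-A_L)^{-1}(B_1+LD_{21}).
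\]
The Youla parameterization \cite{ZDG} states that $\cT=\{T_1+T_2QT_3:Q\in\RH\}$. The controller given by $Q$ has order $n+\deg Q$ and is strictly proper when $Q$ is. By A2, every $T\in\cT$ is $O(s^{-\rho})$ at infinity, and $T_2^{-1}=O(s^\rho)$. We call $\omega\in\mathbb R$ \emph{critical} if $T_2(j\omega)$ or $T_3(j\omega)$ is singular. There are finitely many critical frequencies, and A4 says that $\omega_0$ is not one of them.

\subsection{Schur decomposition}

Real Schur decompositions give matrices $U$ and $V$ with orthonormal columns such that
\[
U^T(A-B_2R^{-1}C_1A^\rho)=A_uU^T,\qquad (A-B_1D_{21}^{-1}C_2)V=VA_y ,
\]
where $A_u$ and $A_y$ carry exactly the eigenvalues in $\Cp$, with their multiplicities. Let $d$ be the sum of their sizes. Put $B_u=U^TB_2R^{-1}$, $C_y=D_{21}^{-1}C_2V$ and, for $l\ge0$,
\[
\Phi=(sI-A_u)^{-1}B_u,\qquad \Psi=C_y(sI-A_y)^{-1},\qquad
W_l=\begin{bmatrix}\Psi&\Phi^\sim&I&sI&\cdots&s^lI\end{bmatrix}.
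\]
By A1, $(A_u,B_u)$ is controllable and $(C_y,A_y)$ is observable. Since $\Psi$ and $\Phi^\sim$ have their poles in opposite half planes, $W_l(s)x\equiv0$ implies $x=0$ for constant $x$.

\begin{lemma}[Interpolation Conditions]\label{lem:interp}
For $G$ analytic in $\Cp$ and any $l\ge0$, the following are equivalent:
\begin{enumerate}[1)]
\item $T_2^{-1}GT_3^{-1}$ is analytic in $\Cp$.
\item $W_l^\sim GW_l$ is analytic in $\Cp$.
\item $\Res(G\Psi)=0$, $\Res(\Phi G)=0$ and $\Res(\Phi G\Psi)=0$.
\end{enumerate}
\end{lemma}

Let $k=\lfloor(\rho-1)/2\rfloor$ and $W=W_k$. By Lemma~\ref{lem:interp}, $E=[W^\sim TW]_+$ is the same for all $T\in\cT$. For real $\nu$, define the real symmetric matrix
\begin{equation}\label{eq:Lambda}
\Lambda(\nu)=\text{entrywise real part of }\ W(j\nu)^*Z(j\nu)W(j\nu)-E(j\nu)-E(j\nu)^* .
\end{equation}
The polynomial $p(t)=\det(tI+A_u^2)\det(tI+A_y^2)$ is positive for $t\ge0$. Moreover, $p(-s^2)$ is a common denominator for $W^\sim ZW$, $E$ and $E^\sim$. Since $\Lambda$ is even and $O(\nu^{2k+2})$, there are constant matrices $\Lambda_i$ with
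\begin{equation}\label{eq:coeff}
p(\nu^2)\Lambda(\nu)=\sum_{i=0}^{N}\nu^{2i}\Lambda_i,\qquad N=d+k+1 .
\end{equation}

\subsection{Main result}

For a probability measure $\mu$ on $[0,\omega_0]$, let
\[
M_\mu(s)=\int\frac{s}{s^2+\nu^2}\,d\mu(\nu).
\]
In the undamped problem every such $\mu$ is called \emph{admissible}. In the damped problem $\mu$ is admissible if $sM_\mu(s)$ is PR. In both cases the admissible measures form a convex set.

\begin{theorem}\label{thm:main}
Consider either spillover problem for a plant (\ref{eq:plant}) satisfying A1--A4. Suppose that:
\begin{enumerate}[(a)]
\item there is an admissible $\mu$ with $\int\Lambda(\nu)\,d\mu(\nu)>0$;
\item at each critical frequency $\omega\ge0$ there are $c\in\cK^\circ(\omega)$ and $X\in\mathbb C^{m\times m}$ with
\[
\He\big[c\,\big(Z(j\omega)-T_1(j\omega)\big)-T_2(j\omega)XT_3(j\omega)\big]>0 .
\]
\end{enumerate}
Then some $T\in\cT$ satisfies (\ref{eq:S}), and hence a controller solving the problem exists.

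Conversely, suppose the plant is reciprocal, and some controller stabilizes (\ref{eq:plant}) and its interconnection with every one-mode structure allowed in the problem. Then (a) and (b) hold.
\end{theorem}

Condition (b) is an LMI. For undamped structures, so is condition (a).

\begin{corollary}[Finite Test]\label{cor:lmi}
In the undamped problem, (a) holds if and only if there are real numbers $\eta_0,\dots,\eta_{2\ell+1}$, $\ell=\lfloor N/2\rfloor$, which satisfy (\ref{eq:hankel}) and
\[
\eta_0\Lambda_0+\dots+\eta_N\Lambda_N>0 .
\]
For a reciprocal plant satisfying A1--A4, the undamped problem is therefore solvable if and only if these LMIs and those in (b) are feasible.
\end{corollary}

\begin{corollary}[Controller Order]\label{cor:order}
Suppose A1--A3 hold, there are no critical frequencies, and (a) holds for the undamped problem. Then that problem is solved by the controller given by (\ref{eq:explicit}) below, whose order is at most $7n+2m(4n+1)$.
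\end{corollary}

\begin{corollary}[Positive Margin]\label{cor:margin}
Suppose A1--A3 hold and all critical frequencies satisfy $|\omega|<\omega_0$. Then both problems are solvable for all sufficiently small $\Gamma>0$.
\end{corollary}

\begin{corollary}[Strictly Proper Controllers]\label{cor:sp}
Suppose that $\rho=1$ and $C_1B_1+B_1^TC_1^T>0$, as in \cite{DP}. Then the controller in Theorem~\ref{thm:main} can be taken strictly proper.
\end{corollary}

The proof of Theorem~\ref{thm:main} is organized around the function
\begin{equation}\label{eq:Hmu}
H_\mu(s)=M_\mu(s)\big(Z(s)-T(s)\big)-sJ=\int\frac{s}{s^2+\nu^2}\big(Z(j\nu)-T(s)\big)\,d\mu(\nu).
\end{equation}

\begin{remark}
If $\mu$ is the unit mass at zero, then $H_\mu=(\Gamma^{-1}-T)/s$. This is PR exactly when $T$ is NI and $T(0)\le\Gamma^{-1}$. Thus NI synthesis with a dc gain bound uses one admissible measure, and knowledge of $\omega_0$ makes the others available.
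\end{remark}

\begin{remark}
For (\ref{eq:additive}) with $m=1$, every $T\in\cT$ vanishes at the critical frequencies, so (b) only asks that they lie below $\omega_0$. Rigid body modes and undamped nominal modes below $\omega_0$ are therefore allowed.
\end{remark}

Three more lemmas are needed. The first is a form of the classical exponential representation \cite{KN}. We extend any measurable $\theta:(0,\omega_0)\to\Theta$ to an odd function on $\mathbb R$ that equals $-\pi/2$ above $\omega_0$.

\begin{lemma}[Multipliers]\label{lem:multiplier}
The functions $M_\mu$ with $\mu$ admissible are exactly the functions
\begin{equation}\label{eq:Mtheta}
M(s)=\frac1s\exp\Big(-\frac2\pi\int_0^{\omega_0}\Big(\theta(\nu)+\frac\pi2\Big)\frac{\nu\,d\nu}{s^2+\nu^2}\Big),\qquad \theta:(0,\omega_0)\to\Theta\text{ measurable}.
\end{equation}
In $\Cp$, $\arg M$ is the Poisson integral of $\theta$.
\end{lemma}

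For $G$ analytic in $\Cp$ and at infinity, with $G(\infty)=0$, define the Pick matrix
\[
\cP_l(G)=\langle W_l^\sim GW_l\rangle-\Res(W_l^\sim GW_l)-\big(\Res(W_l^\sim GW_l)\big)^* .
\]
If $G=\sum_{i\ge1}G_is^{-i}$ near infinity, the first term depends only on $G_1,\dots,G_{2l+1}$. The matrix $\cP_l(G)$ is Hermitian when $G_i^*=(-1)^{i-1}G_i$ for $i\le 2l+1$, that is, when $\He G(j\omega)=O(\omega^{-2l-2})$.

\begin{lemma}[Pick Matrix of a Closed Loop]\label{lem:pick}
Let $T\in\cT$ and let $\mu$ be a probability measure on $[0,\omega_0]$. Then $\cP_k(H_\mu)=\int\Lambda\,d\mu$. This matrix is positive definite if $M_\mu(Z-T)$ is PR and $\im T(j\omega)<0$ for all $\omega>\omega_0$.
\end{lemma}

\begin{lemma}[Rational Interpolant]\label{lem:construct}
Let $G$ be as above and real for $s>0$, and suppose $\cP_l(G)$ is symmetric and positive definite. Then there is an $H\in\RH$ of degree at most $d+m(l+1)$ such that:
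\begin{enumerate}[1)]
\item $W_l^\sim(H-G)W_l$ is analytic in $\Cp$, and $H-G=O(s^{-2l-2})$;
\item $\He H(j\omega)>0$ for all real $\omega$, and $\omega^{2l+2}\He H(j\omega)\to I$ as $\omega\to\infty$.
\end{enumerate}
\end{lemma}

\section{Illustrative example}

Consider (\ref{eq:additive}) with $m=1$ and
\begin{equation}\label{eq:example}
P(s)=\frac{r}{s-a}+P_s(s),\qquad a>0,\quad r\ne0 ,
\end{equation}
where $P_s$ is stable and strictly proper. The actuator is stable, has relative degree $\rho\ge1$, and has no zeros in the closed right half plane. Stability forces $1+PT$ to vanish at $a$, so every $T\in\cT$ satisfies
\begin{equation}\label{eq:exdata}
T(a)=0,\qquad T'(a)=-1/r .
\end{equation}
No such $T$ is NI, since $sT(s)$ would be a nonzero PR function with a zero in $\Cp$. The small gain theorem does not apply either, since an undamped mode has infinite gain. The test of Theorem~\ref{thm:main} can be solved by hand.

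\begin{theorem}\label{thm:example}
Let $q$ be the least integer with $q\ge\rho/2$ and $(-1)^qr>0$. The undamped problem for (\ref{eq:example}) is solvable if and only if
\begin{equation}\label{eq:limit}
\Gamma<\frac{2|r|}{a}\left(\frac{\sqrt{a^2+\omega_0^2}-a}{\sqrt{a^2+\omega_0^2}+a}\right)^{q}.
\end{equation}
\end{theorem}

For instance, take the inverted pendulum $P(s)=1/(s^2-1)$ with $\omega_0^2=8$. The ratio in (\ref{eq:limit}) is $1/2$. For $1\le\rho\le4$, spillover can be avoided exactly when $\Gamma<1/4$. For $5\le\rho\le8$ the limit is $1/16$. At or above the limit, every nominally stabilizing controller fails for some single undamped mode.

\section{Conclusions}

For reciprocal plants satisfying A1--A4, we have given necessary and sufficient conditions for stabilization against all collocated residual modes above a known frequency with bounded static gain. For these plants, a controller that tolerates any number of modes exists as soon as one exists that tolerates each single mode. In the undamped case the conditions are a finite set of LMIs. For arbitrary damping they are convex, but we have not reduced them to finitely many LMIs. For multivariable plants that are not reciprocal we have proved only sufficiency, and an exact test remains open.

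\section{Appendix: Proofs}

Throughout, $Y=Z-T$.

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
1) We first exclude imaginary eigenvalues for every structure (\ref{eq:structure}) that satisfies the stated inequalities and either is controllable or has $D>0$. In the undamped problem we require $D\le\beta K$, with $\beta$ chosen below.

Suppose $j\omega$, $\omega\ge0$, is an eigenvalue, and let $\xi$ and $w=B_\Delta^T\xi$ come from an eigenvector. The nominal loop is stable, so
\[
(K-\omega^2I+j\omega D)\xi=B_\Delta T(j\omega)w .
\]
If $w=0$, the nominal state vanishes and so $\xi\ne0$. Then $\omega\neq0$, $D\xi=0$ and $K\xi=\omega^2\xi$, which contradicts both controllability and $D>0$. We may therefore take $|w|=1$. Then $w^*Y(j\omega)w=-a-jb$, where
\[
a=\xi^*(K-\omega^2I)\xi-w^*Z(j\omega)w,\qquad b=\omega\,\xi^*D\xi\ge0 .
\]
A Schur complement gives $K\ge B_\Delta\Gamma^{-1}B_\Delta^T$. Hence, for $\omega\le\omega_0$,
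\begin{equation}\label{eq:energy}
\xi^*(K-\omega^2I)\xi\ge(1-\omega^2/\omega_0^2)\,\xi^*K\xi\ge w^*Z(j\omega)w ,
\end{equation}
so $a\ge0$. This contradicts (\ref{eq:S}) in the damped problem, and in either problem if $\omega>\omega_0$.

In the undamped problem, $\im Y(j\omega_0)\ge0$ by continuity. So the numerical range of $Y(j\omega_0)$ misses the closed third quadrant, and the same holds on some interval $[\omega_1,\omega_0]$ with $\omega_1<\omega_0$. For $\omega\le\omega_1$, the left side of (\ref{eq:energy}) is at most $\|T\|_\infty$. Thus $b\le\beta\omega_0\|T\|_\infty/(1-\omega_1^2/\omega_0^2)$. Choose $\beta$ so that this bound is less than the distance from $(-\infty,0]$ to the numerical ranges of $Y(j\omega)$, $0\le\omega\le\omega_1$. Again we have a contradiction, and $\beta$ does not depend on the structure.

Now move $D$ linearly to $\beta K$, taking $\beta=1$ in the damped problem, and then scale $B_\Delta$ to zero. No eigenvalue meets the axis, and the final loop is stable. Hence so is the original loop.

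2) Let $v$ be real with $v^T\Gamma^{-1}v=1$, and put $\tau=v^TTv$. The choice $K=\Omega^2$, $B_\Delta=\varepsilon v^T$, $D=\delta\ge0$ is a residual structure if $\Omega\ge\omega_0$ and $0<\varepsilon\le\Omega$. Whenever it is allowed in the problem,
\begin{equation}\label{eq:char}
s^2+\delta s+\Omega^2-\varepsilon^2\tau(s)
\end{equation}
has no zero in the closed right half plane.

Suppose $\omega\le\omega_0$ and $v^TY(j\omega)v=-a-jb\in-\cK(\omega)$. Note that $b=0$ if $\omega=0$ or the problem is undamped. Take $\varepsilon=\omega_0$, $\Omega^2=\omega_0^2(1+a)$ and $\delta=\omega_0^2b/\omega$, with $\delta=0$ if $b=0$. Then (\ref{eq:char}) vanishes at $j\omega$, a contradiction.

Let $\omega>\omega_0$ and $\delta=0$. For $\Omega=\omega$ and small $\varepsilon$, (\ref{eq:char}) has a zero $j\omega+\varepsilon^2\tau(j\omega)/(2j\omega)+O(\varepsilon^4)$, so $\im\tau(j\omega)\le0$. If $\tau(j\omega)$ were real, $\Omega^2=\omega^2+\varepsilon^2\tau(j\omega)$ would give a zero at $j\omega$. Thus (\ref{eq:S}) holds for real vectors.

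We pass to complex vectors as in Dines' theorem \cite{Dines}. Put $f(v)=v^TY(j\omega)v$ and $Y_s=(Y+Y^T)/2$. For real $v_1,v_2$ and $v=v_1+jv_2$ we have $v^*Y_s(j\omega)v=f(v_1)+f(v_2)$. If $v_1,v_2$ are dependent, $v$ is a multiple of a real vector and we are done. Otherwise write
\[
f(v_1\cos\phi+v_2\sin\phi)=\tfrac12v^*Y_s(j\omega)v+c_1\cos2\phi+c_2\sin2\phi .
\]
For some $\phi$ the sum of the last two terms is real. Adding $\pi/2$ to $\phi$ if necessary makes it nonpositive. So $v^*Y_s(j\omega)v\in-\cK(\omega)$ would put the left side in $-\cK(\omega)$, which we have excluded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
By A2, $s^\rho T_2=R+C_1A_F^\rho(sI-A_F)^{-1}B_2$ and $C_1A_F^\rho=C_1A^\rho+RF$. The inverse of $s^\rho T_2$ therefore has state matrix $A-B_2R^{-1}C_1A^\rho$ and input matrix $B_2R^{-1}$. Thus $[(s^\rho T_2)^{-1}]_+$ is a constant matrix times $\Phi$. Similarly, $[T_3^{-1}]_+$ is $\Psi$ times a constant matrix. Direct multiplication gives
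\[
s^\rho\Phi T_2=U^T(sI-A_F)^{-1}B_2,\qquad T_3\Psi=C_2(sI-A_L)^{-1}V .
\]
Hence $T_2^{-1}$ and $[\Phi^T\ I]^T$ are left multiples of each other by matrices analytic in $\Cp$. Likewise $T_3^{-1}$ and $[\Psi\ I]$ are right multiples of each other. So 1) and 2) both say that $G\Psi$, $\Phi G$ and $\Phi G\Psi$ are analytic in $\Cp$, and this implies 3).

If $\Xi(s)(sI-A_y)$ is analytic in $\Cp$, then $[\Xi]_+(sI-A_y)$ is proper and has no poles, so $[\Xi]_+=(\Res\Xi)(sI-A_y)^{-1}$. Under 3), apply this to $G\Psi$, its transposed form to $\Phi G$, and then apply it to $\Phi G\Psi$. All three are analytic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multiplier}]
Let $\psi(\nu)=\theta(\nu)+\frac\pi2\operatorname{sign}\nu$, which vanishes for $|\nu|>\omega_0$. The exponent in (\ref{eq:Mtheta}) is $\frac j\pi\int\psi(\nu)(s-j\nu)^{-1}d\nu$, and its imaginary part is the Poisson integral of $\psi$. Since $\arg s$ is the Poisson integral of $\frac\pi2\operatorname{sign}\nu$, $\arg M$ is that of $\theta$. So $M$ is PR. It is analytic and purely imaginary on the axis for $|\omega|>\omega_0$, and $sM(s)\to1$. Its measure in Lemma~\ref{lem:herglotz} is thus a symmetric probability measure on $[-\omega_0,\omega_0]$, which means $M=M_\mu$ for some $\mu$.

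Conversely, $\arg M_\mu$ is harmonic and bounded by $\pi/2$. Its boundary function $\theta$ is odd and equals $-\pi/2$ above $\omega_0$. By Lemma~\ref{lem:boundary}, $M_\mu$ and (\ref{eq:Mtheta}) have the same argument. Both behave as $1/s$ at infinity, so they are equal. Finally, $sM$ is PR exactly when $|\psi|\le\pi/2$ almost everywhere, that is, when $\theta\le0$ almost everywhere on $(0,\omega_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pick}]
Let $\Xi$ be rational with no imaginary poles and with polynomial part $\Xi_p$. For real $\omega$,
\[
\Res\frac{\Xi}{s-j\omega}=-[\Xi]_+(j\omega),\qquad\Big\langle\frac{\Xi}{s-j\omega}\Big\rangle=\Xi_p(j\omega).
\]
If $\Xi$ is Hermitian on the axis, then $\Xi=\Xi_p+[\Xi]_++[\Xi]_+^*$ there. Also $W^\sim TW$ is strictly proper, because $\rho\ge2k+1$. Hence, for any constant Hermitian $\Sigma$,
\begin{equation}\label{eq:atoms}
\cP_k\Big(\frac{\Sigma}{s-j\omega}\Big)=W(j\omega)^*\Sigma W(j\omega),\qquad
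\cP_k\Big(\frac{T}{s-j\omega}\Big)=E(j\omega)+E(j\omega)^* .
\end{equation}
Since $s/(s^2+\nu^2)$ is the mean of $1/(s\mp j\nu)$, (\ref{eq:Hmu}) gives $\cP_k(H_\mu)=\int\Lambda\,d\mu$.

Under the further hypotheses, Lemma~\ref{lem:herglotz} gives $H_\mu=\int d\sigma(\omega)/(s-j\omega)$. For $\omega>\omega_0$ the density of $\sigma$ is $-\pi^{-1}|M_\mu(j\omega)|\im T(j\omega)$, which is positive definite and $O(\omega^{-2k-2})$. For $\omega<-\omega_0$ it is the conjugate. So $\sigma$ has finite moments up to order $2k$. By dominated convergence as $s\to+\infty$, the coefficient of $s^{-i-1}$ in $H_\mu$ is $\int(j\omega)^id\sigma$ for $i\le2k$. The residues in $\cP_k$ are integrals over a compact contour in $\Cp$. We may therefore integrate (\ref{eq:atoms}) to get
\[
\cP_k(H_\mu)=\int W(j\omega)^*\,d\sigma(\omega)\,W(j\omega).
\]
This is positive definite, since $W(j\omega)x$ cannot vanish on an interval unless $x=0$.
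\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
Put $\Pi=\cP_l(G)$. Let $I_y,I_u,I_0,\dots,I_l$ be the block columns of the identity, partitioned like $W_l$, and let $I'$ consist of all of them except $I_l$. Define a real matrix $S$ on the range of $I'$ by
\begin{equation}\label{eq:shift}
SI_y=I_yA_y+I_0C_y,\qquad SI_u=-I_uA_u^T-I_0B_u^T,\qquad SI_i=I_{i+1}\quad(0\le i<l).
\end{equation}
Then $W_l(s)SI'=sW_l(s)I'$. So $\Xi=W_l^\sim GW_l$ satisfies $I'^T(\Xi S+S^T\Xi)I'=0$ identically, and hence $I'^T(\Pi S+S^T\Pi)I'=0$. As $\Pi$ is invertible, the last block column of $\Pi S$ is free. Choose it so that
\begin{equation}\label{eq:lyap}
\Pi S+S^T\Pi=-2I_lI_l^T ,
\end{equation}
and set $X(s)=(sI-S)^{-1}I_0$ and $H=I_0^T\Pi X$.

If $Sx=\lambda x$ with $\re\lambda\ge0$, then (\ref{eq:lyap}) gives $I_l^Tx=0$. So $(s-\lambda)W_l(s)x\equiv0$ and $x=0$. Thus $S$ is Hurwitz. From (\ref{eq:lyap}) and $I_0=(j\omega I-S)X(j\omega)$,
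\[
\He H(j\omega)=X(j\omega)^*I_lI_l^TX(j\omega).
\]
If $x=X(j\omega)v$ and $I_l^Tx=0$, then $v=W_l(s)(j\omega I-S)x=(j\omega-s)W_l(s)x$, and $s=j\omega$ gives $v=0$. Also $s^{l+1}I_l^TX(s)\to I$ by (\ref{eq:shift}). This proves 2).

Equations (\ref{eq:shift}) and (\ref{eq:lyap}) give
\begin{align*}
X\Psi&=(sI-S)^{-1}I_y-I_y(sI-A_y)^{-1},\\
\Phi I_0^T\Pi(sI-S)^{-1}&=I_u^T\Pi(sI-S)^{-1}-(sI-A_u)^{-1}I_u^T\Pi .
\end{align*}
A rational function that is $O(s^{-2})$ and has all its poles in $\Cp$ has zero residue sum. Hence
\[
\Res(H\Psi)=-I_0^T\Pi I_y,\qquad\Res(\Phi H)=-I_u^T\Pi I_0,\qquad\Res(\Phi H\Psi)=-I_u^T\Pi I_y .
\]
By the definition of $\cP_l$, the same three formulas hold for $G$. Lemma~\ref{lem:interp} now gives the first part of 1). Finally, $I_i^T\Pi S=-I_{i+1}^T\Pi$ for $0\le i<l$. So for $0\le a,b\le l$ the coefficient of $s^{-a-b-1}$ in $H$ is
\[
I_0^T\Pi S^aI_b=(-1)^aI_a^T\Pi I_b=G_{a+b+1}.\qedhere
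\]
\end{proof}

We now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is shown in four steps. Let $\rho'$ be whichever of $\rho$ and $\rho+1$ is odd. We say that $T$ satisfies (\ref{eq:S}) \emph{with margin} if, in addition, $-\omega^{\rho'}\im T(j\omega)$ is uniformly positive definite on $[\omega_0,\infty)$. By compactness of $[0,\omega_0]$, this property survives any perturbation that is small in the norm
\[
\|G\|_*=\sup_{\omega\in\mathbb R}|1+j\omega|^{\rho'}\|G(j\omega)\| .
\]

\emph{Step 1: a continuous multiplier.} Write $M_\mu$ in the form (\ref{eq:Mtheta}). Convergence of $\theta$ in $L^1(0,\omega_0)$ gives uniform convergence of $sM(s)$ on $|s|\ge2\omega_0$. This gives convergence of the even moments of $\mu$, and hence weak convergence of $\mu$. Since (a) is strict, we may assume that $\theta$ is Lipschitz with values in $\Theta$, $\theta(0)=0$ and $\theta(\omega_0)=-\pi/2$. Its extension to $\mathbb R$ is then Lipschitz. By Lemma~\ref{lem:boundary} applied to $\log M$, the function $M=M_\mu$ is continuous and nonzero on the closed right half plane. Moreover $M(j\omega)\in\cK^\circ(\omega)$ for all $\omega\ge0$.

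\emph{Step 2: an irrational closed loop.} By A2 and A3, a suitable constant $Q$ gives a $T_c\in\cT$ with $T_c=O(s^{-\rho-1})$. Form $H_\mu$ from $T_c$. Then $\He H_\mu(j\omega)=O(\omega^{-\rho-2})$, and $\cP_k(H_\mu)>0$ by (a) and Lemma~\ref{lem:pick}. If $\rho=2k+1$, apply Lemma~\ref{lem:construct} with $l=k$ and $G=H_\mu$. If $\rho=2k+2$, apply it with $l=k+1$ and
\[
G=H_\mu+(-1)^{k+1}\gamma\,\frac{\det(sI-A_u)\det(sI-A_y)}{(s+1)^{d+2k+3}}\,I .
\]
In this case $\cP_{k+1}(H_\mu)$ is symmetric with leading block $\cP_k(H_\mu)$, and the extra term adds $\gamma I$ to its last diagonal block. So $\cP_{k+1}(G)>0$ for large $\gamma$.

In both cases we obtain $H\in\RH$ such that $W^\sim(H-H_\mu)W$ is analytic in $\Cp$, $H-H_\mu=O(s^{-\rho-1})$, $\He H(j\omega)>0$ and $\omega^{\rho'+1}\He H(j\omega)\to I$. Define
\begin{equation}\label{eq:T0}
T_0=Z-\frac{sJ+H}{M}=T_c+\frac{H_\mu-H}{M}.
\end{equation}
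This function is analytic in $\Cp$ and at infinity, continuous up to the axis, and $O(s^{-\rho})$. Also $W^\sim(T_0-T_1)W$ is analytic in $\Cp$. On the axis $\He[M(Z-T_0)]=\He H>0$, and $-\im T_0=\He H/|M|$ for $\omega\ge\omega_0$. By (\ref{eq:mult}), $T_0$ satisfies (\ref{eq:S}) with margin.

\emph{Step 3: rational approximation.} Subtract from $T_0$ a real polynomial in $1/(s+1)$ so that the remainder is $O(s^{-\rho'})$. By Lemma~\ref{lem:boundary}, $(s+1)^{\rho'}$ times this remainder is a uniform limit of functions in $\RH$. The residues in Lemma~\ref{lem:interp} are finitely many continuous linear functionals. A dense subspace meets every closed affine subspace of finite codimension densely, so the approximants can be chosen to match these residues exactly. We obtain $T_a\in\RH$, with $\|T_a-T_0\|_*$ small, which satisfies (\ref{eq:S}) with margin and is $O(s^{-\rho})$. By Lemma~\ref{lem:interp},
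\[
Q_a=T_2^{-1}(T_a-T_1)T_3^{-1}
\]
is analytic in $\Cp$. It is proper, and its imaginary poles can only be at critical frequencies. If there are none, $T_a\in\cT$ and we are done.

\emph{Step 4: critical frequencies.} In (b) we have $c\ne0$, since a singular matrix cannot have a definite Hermitian part. At $\omega=0$ we may take $c$ and $X$ real, by averaging with their conjugates. Choose $Q_b\in\RH$ with $Q_b(\infty)=Q_a(\infty)$ and $Q_b(j\omega_i)=X/c$ at each critical $\omega_i\ge0$. Then $T_b=T_1+T_2Q_bT_3$ satisfies (\ref{eq:S}) at these frequencies, and $\|T_b-T_a\|_*<\infty$.

Let $a_i$ and $b_i$ be multipliers in (\ref{eq:mult}) for $T_a$ and $T_b$ at $\omega_i$. We take both to be $-j$ if $\omega_i>\omega_0$, and both to be $1$ if $\omega_i=0$. Otherwise a small rotation within $\cK^\circ(\omega_i)$ gives both positive real parts. Then
\[
g_i(\tau)=\frac{\tau a_i}{\tau a_i+(1-\tau)b_i}
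\]
is analytic near $[0,1]$, with $g_i(0)=0$ and $g_i(1)=1$. For $\tau\in[0,1]$ and $\chi=g_i(\tau)$, the function $\chi T_a+(1-\chi)T_b$ satisfies (\ref{eq:mult}) at $\omega_i$, with $c=\tau a_i+(1-\tau)b_i$. By A4, $\cK$ is constant near $\omega_i$. So there is a $\delta>0$ such that this function satisfies (\ref{eq:S}) at $\omega\geq 0$ whenever $|\omega-\omega_i|\le\delta$ and $\chi$ is within $\delta$ of $g_i([0,1])$. For negative critical frequencies, define $g_i$ with the conjugate coefficients. Shrink $\delta$ so that the intervals $|\omega-\omega_i|\le\delta$ are disjoint and exclude $\omega_0$.

Let $N_1\ge1$ bound the orders of the poles of $Q_a$, and put
\begin{equation}\label{eq:notch}
\lambda(s)=\bigg(\frac1{N_2}\sum_{i=1}^{N_2}\frac{s}{s+2^{-i}\varepsilon}\bigg)^{N_1},\qquad
\chi(s)=\prod_i g_i\big(\lambda(s-j\omega_i)\big),
\end{equation}
where the product is over all critical frequencies. For $\re s\ge0$ and $b>0$, the number $s/(s+b)$ lies in the disc with diameter $[0,1]$, and its imaginary part is at most $\min(|s|/b,b/|s|)$ in modulus. Over $b=2^{-i}\varepsilon$ these bounds sum to at most $4$. Hence $\lambda(s)$ is within $4N_1/N_2$ of $[0,1]$, whatever $\varepsilon>0$ is.

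Fix $N_2$ so large that each $g_i$ is analytic on this neighbourhood of $[0,1]$ and maps it to within $\delta/2$ of $g_i([0,1])$. Then $\chi\in\RH$, and $\chi$ vanishes to order at least $N_1$ at every $j\omega_i$. So $\chi Q_a+(1-\chi)Q_b\in\RH$, and
\[
T=\chi T_a+(1-\chi)T_b\in\cT .
\]
As $\varepsilon\to0$, the $i$th factor of $\chi(j\omega)$ tends to $1$ uniformly on $|\omega-\omega_i|\ge\delta$. For small $\varepsilon$, $T$ therefore satisfies (\ref{eq:S}) inside the intervals by the choice of $\delta$, and outside them because $T-T_a=(1-\chi)(T_b-T_a)$. The margin is retained. Lemma~\ref{lem:stability} completes the proof of sufficiency.

\medskip
We turn to necessity. By Lemma~\ref{lem:stability} and reciprocity, some $T=T_1+T_2QT_3\in\cT$ satisfies (\ref{eq:S}). Condition (b) follows from (\ref{eq:mult}) with $X=cQ(j\omega)$.

By (\ref{eq:mult}) and compactness, there is a piecewise constant $\theta:(0,\omega_0)\to\Theta$ whose extension satisfies
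\begin{equation}\label{eq:phase}
\He\big[e^{j\theta(\omega)}Y(j\omega)\big]>0\quad\text{for almost all }\omega\in\mathbb R .
\end{equation}
Let $M=M_\mu$ be given by Lemma~\ref{lem:multiplier}, so that $\mu$ is admissible. We claim that $MY$ is PR.

Fix $v\ne0$ and put $f=v^*Yv$. This rational function has no poles in the closed right half plane, and $f(s)/s^2\to v^*Jv>0$. By (\ref{eq:S}) and conjugate symmetry, $f(j\omega)\notin(-\infty,0]$ for all real $\omega$, and $\im f(j\omega)$ has the sign of $\omega$ for $|\omega|>\omega_0$. So the principal argument $\operatorname{Arg}f(j\omega)$ is continuous and runs from $-\pi$ to $\pi$ as $\omega$ runs over $\mathbb R$. On returning along a large semicircle in $\Cp$, the argument falls by $2\pi$. Thus $f$ has no zeros in the closed right half plane, and $\arg f$ is the Poisson integral of $\operatorname{Arg}f(j\omega)$.

Now $|\theta+\operatorname{Arg}f|<3\pi/2$, and $\cos(\theta+\operatorname{Arg}f)>0$ by (\ref{eq:phase}). Hence $|\theta+\operatorname{Arg}f|<\pi/2$ almost everywhere. Taking Poisson integrals gives $\re(Mf)>0$ in $\Cp$, which proves the claim. Lemma~\ref{lem:pick} now gives (a).
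\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lmi}]
By (\ref{eq:coeff}), $\int\Lambda\,d\mu=\sum\eta_i\Lambda_i$ with $\eta_i=\int\nu^{2i}d\mu/p(\nu^2)$. Under $t=\nu^2$, and up to a positive factor, $d\mu/p(\nu^2)$ ranges over all nonzero finite nonnegative measures on $[0,\omega_0^2]$. Apply Lemma~\ref{lem:moments}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Condition (a) still holds when $\Gamma$ is multiplied by a number slightly greater than one. Let $Z'$ and $J'$ correspond to this larger bound. The matrices $\Lambda(\nu)$ span a space of dimension at most $N+1$. By Carath\'eodory's theorem and continuity, we may take $\mu$ to have $n_\mu\le N+1$ atoms, all in $(0,\omega_0)$. Then $M=M_\mu$ is rational and lossless, and
\[
\frac1M=s+\sum_{i=1}^{2n_\mu-1}\frac{r_i}{s-j\zeta_i},\qquad r_i>0,\quad|\zeta_i|<\omega_0 .
\]
Construct $H$ as in Step 2, using $Z'$ and $J'$, and put $T_0=Z'-(sJ'+H)/M$. The rational function $Q_0=T_2^{-1}(T_0-T_1)T_3^{-1}$ is proper, and its only poles in the closed right half plane are simple poles at the $j\zeta_i$. For $\varepsilon>0$ take the Youla parameter
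\begin{equation}\label{eq:explicit}
Q=\chi Q_0+(1-\chi)Q_0(\infty)\in\RH,\qquad\chi=\prod_i\frac{s-j\zeta_i}{s-j\zeta_i+\varepsilon}.
\end{equation}
Its closed loop is $T=\chi T_0+(1-\chi)T_b$, where $T_b=T_1+T_2Q_0(\infty)T_3$ and $T_b-T_0=O(s^{-\rho'})$.

We have $Z-T_0=(Z-Z')+(sJ'+H)/M$. Let $\omega\in[0,\omega_0]$ differ from every $\zeta_i$, so that $1/M(j\omega)$ is finite and purely imaginary. If it is nonzero, $Z-T_0$ has a definite imaginary part at $j\omega$. If it is zero, then $\omega<\omega_0$ and $Z-T_0=Z-Z'>0$ there. In both cases (\ref{eq:S}) holds for $T_0$ at $\omega$. On $[\omega_0,\infty)$ it holds with margin, as in Step 2. So for small $\varepsilon$, $T$ satisfies (\ref{eq:S}) outside any fixed neighbourhood of the $\zeta_i$.

Near $\zeta_i$ use the multiplier $c=\varepsilon+j(\omega-\zeta_i)$. As $(\omega,\varepsilon)\to(\zeta_i,0)$,
\[
c\,Y(j\omega)\to r_i\big(j\zeta_iJ'+H(j\zeta_i)\big),
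\]
which has a positive definite Hermitian part. Hence $T$ satisfies (\ref{eq:S}) for small $\varepsilon$.

It remains to count states. The characteristic polynomial of $A-B_2R^{-1}C_1A^\rho$ is a constant multiple of $s^{m\rho}\det(sI-A_F)\det T_2$, so $d\le2n-m\rho$. Thus $\deg H\le d+m\rho\le2n$ and $n_\mu\le2n+1$. McMillan degree is subadditive for sums and products and is unchanged by inversion. Counting the finite poles of the proper function $T_0$ gives $\deg T_0\le2n+m(4n+1)$. Then $\deg Q_0\le4n+\deg T_0$ and $\deg Q\le\deg Q_0+m(4n+1)$. The controller has $n$ further states.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Take $\theta=0$ in (\ref{eq:Mtheta}), so that $M=(s^2+\omega_0^2)^{-1/2}$. The measure $\mu$ is admissible in both problems and has a positive density on $(0,\omega_0)$. Hence $\int(1-\nu^2/\omega_0^2)W(j\nu)^*W(j\nu)\,d\mu>0$. Since $E$ does not depend on $\Gamma$, (a) holds for small $\Gamma$. So does (b), with $c=1$ and $X=0$.
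\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sp}]
Let $T=T_1+T_2QT_3$ satisfy (\ref{eq:S}) with margin. Since $sT_1(s)\to C_1B_1$, both $j\omega T(j\omega)$ and $j\omega T_1(j\omega)$ are bounded, with uniformly positive definite Hermitian parts, on some $[\omega_1,\infty)$ with $\omega_1>\omega_0$. Take $\lambda$ from (\ref{eq:notch}) with $N_1=1$ and put $\chi(s)=\lambda(1/s)$. Then $\chi Q\in\RH$ is strictly proper, and its closed loop is $\chi T+(1-\chi)T_1$. For large $N_2$ this satisfies (\ref{eq:S}) on $[\omega_1,\infty)$ for every $\varepsilon$, because $\chi$ stays close to $[0,1]$. For small $\varepsilon$ it does so on $[0,\omega_1]$ too, because $\chi\to1$ uniformly there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Rescaling $s$ replaces $(a,r,\omega_0)$ by $(1,r/a,\omega_0/a)$, so we may assume $a=1$. There are no critical frequencies, and $A_u=A_y=1$. As $x$ ranges over real vectors, $Wx$ ranges over the functions $f(s)/(1-s^2)$, where $f$ is a real polynomial of degree at most $k+2$. Define $h$ by $h(-s^2)=f(s)f(-s)$. By (\ref{eq:exdata}), $x^TEx=h(-1)/(4r(1-s))$. So, with $t=\nu^2$,
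\[
(1+t)\,x^T\Lambda(\nu)x=\frac{g_h(t)}{\Gamma}-\frac{h(-1)}{2r},\qquad g_h(t)=\frac{(1-t/\omega_0^2)\,h(t)}{1+t}.
\]
By spectral factorization, the polynomials $h$ that arise are exactly those of degree at most $k+2$ that are nonnegative on $[0,\infty)$. They form a convex cone.

By separation, (a) fails exactly when some nonzero $X\ge0$ has $\operatorname{tr}X\Lambda(\nu)\le0$ on $[0,\omega_0]$. This means that some nonzero $h$ in the cone has $g_h\le\Gamma h(-1)/(2r)$ on $[0,\omega_0^2]$. That forces $rh(-1)>0$, so we normalize $h(-1)=(-1)^q$. Let $\kappa$ be the ratio in (\ref{eq:limit}), so that $\omega_0^2=4\kappa/(1-\kappa)^2$. Note that $q\in\{k+1,k+2\}$. It remains to show that, over normalized $h$ in the cone,
\begin{equation}\label{eq:minimax}
\min_h\ \max_{0\le t\le\omega_0^2}g_h(t)=\kappa^q .
\end{equation}

The minimizer comes from a Chebyshev--Markov rational function. Put
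\[
t=\frac{\omega_0^2(1+\zeta)^2}{4\zeta},\qquad B(\zeta)=\zeta^q\,\frac{\zeta+\kappa}{1+\kappa\zeta},\qquad g=\frac{\kappa^q}{4}\Big(2-B-\frac1B\Big).
\]
Since $B(1/\zeta)=1/B(\zeta)$, $g$ is a rational function of $t$. Its poles are a simple pole at $t=-1$, where $\zeta=-\kappa$, and a pole of order $q$ at infinity. It vanishes at $t=\omega_0^2$. So $g=g_h$ for a polynomial $h$ of degree $q$. On $[0,\omega_0^2]$ we have $|\zeta|=1$ and $0\le g\le\kappa^q$. For $t>\omega_0^2$ we have $B>0$ and $g\le0$. Thus $h\ge0$ on $[0,\infty)$. From $1+t=\omega_0^2(\zeta+\kappa)(1+\kappa\zeta)/(4\kappa\zeta)$,
\[
\lim_{t\to-1}(1+t)g(t)=(-1)^q\frac{(1+\kappa)^2}{4\kappa}=(-1)^q(1+\omega_0^{-2}),
\]
so $h(-1)=(-1)^q$. Along the upper unit semicircle $\arg B$ increases from $0$ to $(q+1)\pi$. Hence there are points $\omega_0^2>t_1>\dots>t_{q+1}=0$ with $g(t_i)=\kappa^q$ for odd $i$ and $g(t_i)=0$ for even $i$.

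Suppose a normalized $\tilde h$ in the cone gave a smaller maximum. Then $(h-\tilde h)/(1+t)$ is a polynomial of degree at most $k+1$. It is positive at $t_i$ for odd $i$ and nonpositive for even $i$, so its divided difference on $t_1,\dots,t_{q+1}$ is positive. If $q=k+2$, that divided difference is zero. If $q=k+1$, it is minus the coefficient of $t^{k+2}$ in $\tilde h$, and so is nonpositive. Either case is a contradiction, which proves (\ref{eq:minimax}).

Therefore (a) holds exactly when $\Gamma<2|r|\kappa^q$. The plant is scalar and so reciprocal, and Theorem~\ref{thm:main} gives (\ref{eq:limit}).
\end{proof}

\end{document}
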